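# Backlog-Aware Access with Many Weakly Coupled Delay-Oriented Links: A Constant-Factor Optimal Distributed Protocol and Age Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backlog-aware random access lets status-update nodes share a channel with a delay-oriented link. We consider arbitrarily many delay-oriented links, whose queues interact through interference, and minimize the average Age of Information (AoI) of the update nodes under a separate mean-delay constraint for each link. The model has Rayleigh fading, bounded path loss with exponent $\alpha>2$, and Bernoulli arrivals. The delay-oriented links transmit whenever backlogged, are weakly coupled, and remain stable when they all transmit. First, we prove that a distributed busy-tone protocol, with ideal control signalling and parameters fixed offline, meets every constraint and has AoI within a constant factor of the best centralized causal protocol with power control. The factor does not depend on the network size, the node positions, or the delay margins. Then, we derive the scaling of the optimal AoI for $n$ delay-oriented links on a grid, a Poisson field of update nodes, and independent uniform margins. Its order is $n^{2-\alpha/2}/(\log n)^{\alpha/2-1}$ for $\alpha<4$, $\log^2 n$ for $\alpha=4$, and $1$ for $\alpha>4$. Without backlog information, it is unbounded for every $\alpha$.

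## I. Introduction

An Industrial Internet of Things (IIoT) network often carries two kinds of traffic on one channel. Event reports, such as alarms, are queued and must be delivered with small delay. Status updates may be lost, but must keep the AoI at the actuators low. Farag, Stefanović and Gidlund [1] studied this conflict for one delay-oriented Device-to-Device (D2D) link surrounded by a Poisson field of AoI-oriented links. Their AoI-oriented nodes select an access probability according to the backlog of that link, and the parameters are tuned numerically to minimize the AoI under a delay constraint.

A plant has many delay-oriented links, and a distributed protocol is attractive mainly because it should keep working as the network grows. With one link, the slots in which its queue is empty can be used at no cost. With many links, such slots essentially never occur. Moreover, an update that avoids link $j$ can destroy a packet of link $k$, whose retransmission later interferes with $j$. The delay constraints are therefore coupled through a system of interacting queues. This raises three questions: how much is lost by distributed operation, how much is gained from backlog information, and whether the AoI can stay bounded as the network grows.

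In this work, we answer these questions up to constant factors, without any independence approximation for the queues. We assume that the delay-oriented links transmit whenever backlogged, are weakly coupled, and are stable under their full mutual interference, as specified in Section III. The contributions are as follows.

- We show that the delay added to each link, including the delay passed on by other queues, is bounded below by a linear expression for every causal protocol. The same expression is an upper bound, up to a constant, for a class of monotone protocols (Propositions 1 and 2).
- We introduce a protocol in which each AoI-oriented node measures one busy-tone power per slot. With ideal signalling and suitable offline parameters, it meets all delay constraints and is within a constant factor of the centralized optimum, for any number and placement of AoI-oriented nodes (Theorem 1).
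- For large grid networks with Poisson update nodes and a common small delay margin $\varepsilon$, we show that backlog information improves the AoI by a factor of order $(\log(1/\varepsilon))^{\alpha/2-1}$ (Theorem 2).
- For the same networks with independent uniform margins, we find the order of the optimal AoI with and without backlog information. A bounded AoI is achievable if and only if $\alpha>4$ and backlog information is used (Theorem 3).

## II. Related Work

The access rule of [1] was used earlier by Chen et al. [2] to maximize secondary throughput under the delay constraint of one primary queue. AoI and a second traffic objective were studied together in [3], with one primary node, and in [4], with two users. For one queue and one update source sharing a server, Sathyavageeswaran et al. [5] showed that a monotone switching curve is optimal. The age–delay tradeoff within a single flow is the subject of [6]. None of these works has several interacting queues to protect.

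For networks with AoI traffic only, constant-factor guarantees are given in [7], distributed protocols in [8], [9], and scaling laws in [10]. Spatial network calculus [11] gives delay guarantees for all links by treating the interferers as always active. This does not resolve the delay increase caused by a small amount of additional traffic. Sankararaman, Baccelli and Foss [12] analyzed interacting wireless queues on grids exactly, in a processor-sharing model with a single traffic class. We are not aware of an earlier size-independent guarantee for AoI under the delay constraints of interacting queues.

Several of our tools are known. We use monotone coupling and rate conservation as in [12], the dominant system of [13], Harris' inequality [14], and the throughput lower bound on AoI as in [7]. Lemma 2(b) is an elementary instance of the off-diagonal decay of matrix inverses [15]. Busy tones go back to [16], and signalling a receiver's sensitivity to interference through prices or tone powers appears in [17], [18]. The last step in the proof of Theorem 1 is the excess-demand argument of equilibrium theory [19].

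## III. System Model

### A. Network Topology and Communication Model

There are $n$ delay-oriented ($\mathrm{T_D}$) links, indexed by $j,k,l$, with receivers at points $x_j\in\mathbb R^2$, length $d_D$ and power $P_D$. There are $N$ AoI-oriented ($\mathrm{T_{AoI}}$) links, indexed by $i$, with transmitters at arbitrary points $y_i$ and length $d_A$. All positions are fixed in time. The plane is divided into square cells of a fixed side $\ell$, and $N_i$ is the number of $\mathrm{T_{AoI}}$ transmitters in the cell of $y_i$.

The path gain is $g(d)=\min\{1,d^{-\alpha}\}$ with $\alpha>2$, which is the gain of [1] with its singularity removed. We write
$$g_{jk}=g(|x_j-x_k|),\qquad G=(g_{jk}),\qquad w_{ik}=g(|y_i-x_k|).$$
Rayleigh fading is constant within a slot and independent across slots and transmitter–receiver pairs. The noise power is $\sigma^2>0$, and a packet is decoded when its Signal-to-Interference-plus-Noise Ratio (SINR) exceeds $\beta$. A link of power $P$ and length $d$, with interferers of powers $P'_m$ at distances $d'_m$, thus succeeds with probability
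$$\exp\Big(-\frac{\beta\sigma^2}{Pg(d)}\Big)\prod_m\Big(1+\frac{\beta P'_m g(d'_m)}{Pg(d)}\Big)^{-1}.\tag{1}$$
If only the $\mathrm{T_D}$ links indicated by $b\in\{0,1\}^n$ interfere, then link $j$ succeeds with probability
$$\mu_j(b)=\mu_0\prod_{k}(1-h_{jk}b_k),$$
where $\mu_0$ and $h_{jk}$ are read from (1), and $h_{jj}=0$. Let $H=(h_{jk})$.

At the end of slot $t$, link $j$ receives $A_j(t)$ packets, where the $A_j(t)$ are independent Bernoulli($\lambda$) variables and $\lambda>0$. As in [1], the link transmits whenever its backlog $Q_j(t)$ is positive and retransmits failed packets. We make two assumptions, for fixed $\gamma>0$ and $\theta<1/2$.

- **(A1) Stability under full interference:** $\mu_j(\mathbf 1)\ge\lambda+2\gamma$ for all $j$.
- **(A2) Weak coupling:** all row and column sums of $H$ are at most $\theta$.

Both concern only the $\mathrm{T_D}$ links. If $\lambda<\mu_0$, they hold for every $n$ once these links are a sufficiently large constant distance apart.

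Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha,\beta,\sigma^2,d_D,d_A,P_D,\ell,\lambda,\gamma,\theta$ and a fixed nominal $\mathrm{T_{AoI}}$ power $P_A>0$. Inequalities between vectors or matrices are entrywise.

### B. The Average AoI and the Average Delay

The $\mathrm{T_{AoI}}$ nodes generate updates at will. A *protocol* chooses their powers $P_i(t)\ge0$ before each slot, where zero means silence. It may be centralized and randomized, and it may use the current backlogs and ages and all arrivals and fading gains of earlier slots.

The age $\Delta_i(t)$ starts at one, returns to one after a success, and otherwise grows by one. The average AoI and, through Little's law, the average delay are defined by
$$\overline\Delta=\frac1N\sum_i\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Delta_i(t),\qquad D_j=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t<T}\mathbb EQ_j(t).$$

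The *baseline* $Q^0(t)$ is the backlog vector produced by the same arrivals and fading when all $\mathrm{T_{AoI}}$ nodes are silent. We take it to be stationary and set $Q(0)=Q^0(0)$. Let $D_j^0$ be its delays and let $B_j(t)=\mathbf 1\{Q_j^0(t)>0\}$. We write $B$ and $A$ for generic copies of $B(t)$ and $A(t)$.

Given delay margins $\varepsilon_j\in(0,\infty)$, the optimization problem is
$$\Delta^*=\inf\big\{\overline\Delta:\ D_j\le D_j^0+\varepsilon_j\ \text{ for all } j\big\}.\tag{2}$$
A protocol is *backlog-blind* if its powers are independent of the process $Q^0$. It may still use the positions and the margins. We denote by $\Delta^*_{\rm bl}$ the infimum in (2) over such protocols.

*Lemma 1: The following hold.*

*(a) $Q(t)\ge Q^0(t)$ under every protocol.*

*(b) $B(t)\ge A(t-1)$, and $B$ is stochastically dominated by a vector of independent Bernoulli$(1-2\gamma)$ variables.*

*(c) $\mathbb Ee^{cQ_j^0}\le C$, and $Q_j^0$ is positive in $L$ given consecutive slots with probability at most $Ce^{-cL}$.*

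*(d) $\mathbb E[Q_l^0B_jf(B)]\le C\,\mathbb E[B_jf(B)]$ for all $j,l$ and every nonincreasing $f\ge0$.*

*Lemma 2: The following hold.*

*(a) $cg_{jk}\le h_{jk}\le Cg_{jk}$ for $j\ne k$. For every point $y$, both $\sum_kg(|y-x_k|)$ and $\sum_iN_i^{-1}g(|y-y_i|)$ are at most $C$.*

*(b) $G^2\le CG$ and $\sum_{m\ge0}(2H)^m\le CG$.*

*Proof:* See Appendix A for both lemmas.

## IV. Analysis of the Busy-Tone Channel Access

### A. The Protocol

The protocol performs three operations in each slot.

**Shadow backlog.** Each $\mathrm{T_D}$ pair keeps a counter that increases with every arrival. If the counter is positive, the transmitter sends a pilot of power $P_D$ in a mini-slot reserved for pilots. The counter decreases by one if the pilot SINR exceeds $\beta$. Started from the initial backlog, it therefore equals $Q_j^0(t)$.

**Busy tone.** Each $\mathrm{T_D}$ receiver $k$ whose counter is positive at the start of the slot emits a tone of fixed power $\rho_k$. Node $i$ measures the total fading-averaged tone power $Z_i(B(t))$, where
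$$Z_i(b)=\sum_k\rho_kw_{ik}b_k.$$

**Access.** Node $i$ transmits at power $P_A$ with probability $\eta\,\varphi_i(Z_i)/N_i$. Here $\varphi_i:[0,\infty)\to[0,1]$ is nonincreasing and $\eta\in(0,1]$ is a constant.

The parameters are fixed offline, as in [1]. Control signals and tone measurements are assumed error-free and of negligible duration. During operation, a $\mathrm{T_{AoI}}$ node needs no acknowledgments, ages, or individual queue lengths.

### B. The Average Delay

A *rule* is a family $f=(f_i)$ of functions $f_i:\{0,1\}^n\to[0,1]$. In the *$f$-protocol*, node $i$ transmits at power $P_A$ with probability $\eta f_i(B(t))/N_i$, using independent coin flips. The busy-tone protocol is the case $f_i=\varphi_i\circ Z_i$. Define
$$J(f)=\frac1N\sum_i\frac{N_i}{\mathbb Ef_i(B)},\qquad L_j(f)=\sum_kg_{jk}\sum_i\frac{w_{ik}}{N_i}\,\mathbb E[f_i(B)B_k].\tag{3}$$
The inner sum in $L_j$ measures the interference suffered by link $k$ while it is busy. The factor $g_{jk}$ measures how much of the damage is passed on to link $j$.

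*Proposition 1: For every protocol with finite AoI and finite delays, there is a rule $f$ such that $J(f)\le C\overline\Delta$ and $L_j(f)\le C(D_j-D_j^0)$ for all $j$. If the protocol is backlog-blind, each $f_i$ is constant.*

*Proof:* See Appendix B.

*Proposition 2: There is a constant $\eta_0>0$ such that, if $\eta\le\eta_0$ and every $f_i$ is nonincreasing, the $f$-protocol satisfies $D_j-D_j^0\le C\eta L_j(f)$ for all $j$.*

*Proof:* See Appendix C.

Thus chains of retransmissions of any length cost at most a constant times the chains with at most one intermediate link.

### C. The Average AoI

The AoI equals the reciprocal of the success probability when successes are independent and identically distributed across slots, as is taken in [1]. Here the queues correlate the slots, so rare transmission opportunities might come in long clusters. The next two results control this effect.

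*Lemma 3: Let $\hat B(t)$ be the busy vector of a copy of the baseline that is started empty at time $0$ and uses the same arrivals and fading. Then $\hat B(t)\le B(t)$ and $\Pr(\hat B_j(t)\ne B_j(t))\le Ce^{-c\sqrt t}$.*

Let $K\ge1$ be the least integer with $(1-\lambda)^K\le2\gamma$, and put $\kappa=1/(K+1)$. For a function $F$ on $\{0,1\}^n$, let $\Lambda(F)$ be the sum over $k$ of the largest change in $F$ caused by flipping coordinate $k$.

*Proposition 3: Suppose that $f_i$ is nonincreasing, $r=\mathbb Ef_i(B)>0$, and $\mathbb Ef_i(A)\le2r^\kappa$. Then, under the $f$-protocol,*
$$\mathbb E\Delta_i(t)\le \frac{CN_i}{\eta}\Big(\frac1r+\Lambda(f_i)\Big)\quad\text{for all }t.$$

*Proof:* See Appendix D for Lemma 3 and Proposition 3.

## V. The Minimum Average AoI

Consider the convex program
$$V=\min\{J(f):\ L_j(f)\le\varepsilon_j\ \text{ for all } j\},\tag{4}$$
and let $V_{\rm bl}$ be its value when each $f_i$ must be constant. Both are finite, since small positive constants are feasible. A solution of (4) need not satisfy the hypotheses of Propositions 2 and 3. The following lemma replaces an arbitrary function by a function of one tone that does.

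*Lemma 4: Let $Z(b)=\sum_kz_kb_k$ with $z_k\ge0$. Let $f^*:\{0,1\}^n\to[0,1]$ have $r=\mathbb Ef^*(B)>0$, and let $\tau>2\mathbb E[f^*(B)Z(B)]/r$. Then there is a continuous nonincreasing $\varphi:[0,\infty)\to[0,1]$ such that $F=\varphi\circ Z$ satisfies*
$$\mathbb EF(B)=\frac r2,\qquad \mathbb E[F(B)Z(B)]\le2K\tau r,\qquad \mathbb EF(A)\le r^\kappa,\qquad\Lambda(F)\le \frac Cr.$$

*Theorem 1: Under (A1) and (A2), for all $n$, $N$, positions and margins, there are parameters for which the busy-tone protocol meets every delay constraint in (2) and has an average AoI $\overline\Delta_{\rm tone}$ satisfying*
$$cV\le\Delta^*\le\overline\Delta_{\rm tone}\le CV.$$
*In particular, $\overline\Delta_{\rm tone}\le C\Delta^*$. Moreover, $cV_{\rm bl}\le\Delta^*_{\rm bl}\le CV_{\rm bl}$.*

*Proof:* See Appendix E for Lemma 4 and Theorem 1.

*Remark 1:* The constant factor applies only to the AoI, and the delay constraints are not relaxed. Central scheduling of the updates, power control, and exact knowledge of all backlogs and ages are together worth at most a constant factor.

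## VI. Scaling Results and Discussion

We now take a $\sqrt n\times\sqrt n$ array of cells with one $\mathrm{T_D}$ receiver at the center of each. The side $\ell$ is fixed and large enough for (A1) and (A2) to hold for all $n$. The $\mathrm{T_{AoI}}$ transmitters form a Poisson process of fixed density $\lambda_A>0$ on the array, and constants may also depend on $\lambda_A$. The quantities $\Delta^*$ and $\Delta^*_{\rm bl}$ are evaluated for the realized network.

Cells are indexed by $u$ and identified with their $\mathrm{T_D}$ links. Cell $u$ contains $N_u$ update nodes and is *occupied* if $N_u\ge1$. For a set $S$ of $\mathrm{T_D}$ links, define
$$d_{uj}=1+\frac{|x_u-x_j|}{\ell},\qquad\Phi_{uj}(S)=\sum_{k\notin S}d_{uk}^{-\alpha}d_{kj}^{-\alpha}.$$
Up to constants, $\Phi_{uj}(S)$ bounds the cost to link $j$ of an update sent from cell $u$ while the links in $S$ are idle.

*Lemma 5: Consider numbers $a_u\ge1$ and sets $S_u$ satisfying*
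$$\sum_u\frac{\Phi_{uj}(S_u)}{a_u}\le C\varepsilon_j\quad\text{for all }j.\tag{5}$$

*(a) If (5) holds and $a_u\ge(2\gamma)^{-|S_u|}$ for all $u$, then $\Delta^*\le\frac CN\sum_uN_u^2a_u$.*

*(b) There are $a_u$ and $S_u$, indexed by the occupied cells, that satisfy (5), $|S_u|\le C\log a_u$, and $\sum_ua_u\le CN\Delta^*$.*

*Both parts hold for $\Delta^*_{\rm bl}$ with all $S_u$ empty.*

*Proof:* See Appendix F.

Thus a cell that updates once every $a$ slots can avoid only about $\log a$ queues, whatever the protocol.

*Theorem 2: In the grid network, let $\varepsilon_j=\varepsilon$ for all $j$, where $\varepsilon$ is fixed and below a sufficiently small constant. With probability tending to one as $n\to\infty$,*
$$\frac{c}{\varepsilon\,(\log\frac1\varepsilon)^{\alpha/2-1}}\le\Delta^*\le\frac{C}{\varepsilon\,(\log\frac1\varepsilon)^{\alpha/2-1}},\qquad\frac c\varepsilon\le\Delta^*_{\rm bl}\le\frac C\varepsilon .$$

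*Proof:* See Appendix G.

The single-link model behaves differently. For $n=1$, the rule $f_i=\mathbf 1\{B=0\}$ has $L_1(f)=0$, so $\Delta^*$ stays bounded as $\varepsilon\to0$. In a large network, backlog information reduces the $1/\varepsilon$ growth only by a power of a logarithm.

Deadlines are usually set by the applications, so some links in a large network have very little margin. We model this by random margins. We say that a quantity *has order* $v_n$ if its ratio to $v_n$ and the reciprocal of this ratio are both bounded in probability.

*Theorem 3: In the grid network, let the margins be independent, uniform on $(0,1)$, and independent of the Poisson process. As $n\to\infty$, the optimal AoI has the following orders.*

| Path-loss exponent | $\Delta^*$ | $\Delta^*_{\rm bl}$ |
|---|---|---|
| $2<\alpha<4$ | $n^{2-\alpha/2}/(\log n)^{\alpha/2-1}$ | $n^{2-\alpha/2}$ |
| $\alpha=4$ | $\log^2n$ | $\log^3n$ |
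| $\alpha>4$ | $1$ | $\log n$ |

*Proof:* See Appendix H.

By Theorem 1, the busy-tone protocol attains the middle column. For $\alpha=3$, the value used in [1], even a centralized controller has an AoI of order at least $\sqrt{n/\log n}$.

The transition has the following interpretation. A link with margin $\varepsilon$ forces the nodes within a distance of about $\varepsilon^{-1/(\alpha-2)}$ to back off, and this region has finite mean area exactly when $\alpha>4$. For such $\alpha$, backlog-blind protection of the link adds about $1/\varepsilon$ to the sum of the ages, which is not integrable at zero. Backlog information lowers this cost to $\varepsilon^{-1}(\log(e/\varepsilon))^{3-\alpha}$, which is integrable.

## VII. Conclusion and Future Work

We determined, up to a size-independent factor, the minimum average AoI compatible with the delay constraints of many weakly coupled queues, and showed that a distributed busy-tone protocol attains it. In grid networks with uniform random margins, a bounded AoI requires both backlog information and $\alpha>4$, and these two conditions suffice. The constants have not been optimized, and the parameters in Theorem 1 come from an existence argument. Computing or learning them efficiently, allowing noisy tone measurements, and removing (A2) remain open.

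## Appendix

### A. Proof of Lemmas 1 and 2

*Lemma 1.* Compare two systems with the same arrivals and fading, where the second has longer queues and possibly additional interferers. If queue $j$ is strictly longer in the second system, one slot cannot reverse the order. If the two lengths are equal and positive, a success in the second system implies one in the first. The order is therefore preserved, which proves (a). The same induction shows that $Q^0(t)$ is nondecreasing in its initial state, the arrivals and the cross-link fading gains, and nonincreasing in the direct gains.

It also shows that $Q^0$ is dominated by the system in which empty $\mathrm{T_D}$ links send dummy packets. The queues of that system are independent and have service probabilities $\mu_j(\mathbf 1)\ge\lambda+2\gamma$. They have uniformly geometric tails and are busy with probability $\lambda/\mu_j(\mathbf 1)\le1-2\gamma$. This gives positive recurrence of the baseline, the domination in (b), and the moment bound in (c). The inequality $B(t)\ge A(t-1)$ is immediate. While $Q_j^0$ is positive, its increments are bounded above by independent $\{-1,0,1\}$-valued variables of mean at most $-2\gamma$. A Chernoff bound completes (c).

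For (d), let $f^j(b)$ be the value of $f$ after $b_j$ is set to one. Harris' inequality [14] states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Apply it to the baseline started empty, with the signs of the direct gains reversed, and let $t\to\infty$. This gives
$$\mathbb E[Q_l^0B_jf(B)]\le\mathbb E[Q_l^0f^j(B)]\le C\,\mathbb Ef^j(B).$$
Since $f^j(B(t))$ is independent of $A_j(t-1)\le B_j(t)$, we also have $\mathbb E[B_jf(B)]=\mathbb E[B_jf^j(B)]\ge\lambda\mathbb Ef^j(B)$. ∎

*Lemma 2.* Shifting the argument of $g$ by a bounded amount changes $g$ by a bounded factor. With (1), this compares $h_{jk}$ to $g_{jk}$. Assumption (A2) then bounds the number of $\mathrm{T_D}$ receivers per cell. The weights $1/N_i$ sum to at most one in each cell. Summing over cells and using $\alpha>2$ proves (a).

Every $m$-step path from $j$ to $k$ has a step of length at least $|x_j-x_k|/m$, and the corresponding entry of $2H$ is at most $Cm^\alpha g_{jk}$. There are $m$ possible positions for this step. Summing the earlier steps by rows and the later steps by columns gives
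$$\big((2H)^m\big)_{jk}\le Cm^{\alpha+1}(2\theta)^{m-1}g_{jk},$$
which is summable in $m$. The term $m=0$ is covered by $g_{jj}=1$. The same argument with two steps gives $G^2\le CG$. ∎

### B. Proof of Proposition 1

Let $\delta_j=Q_j-Q_j^0$ be the excess backlog, and let $X_j=\mathbf 1\{Q_j^0=0<Q_j\}$ indicate a transmission that is absent from the baseline. Then
$$\delta_j(t+1)=\delta_j(t)+I_j(t)-O_j(t),\tag{6}$$
where $I_j$ indicates a baseline success that fails in the real system, and $O_j$ indicates a real success with $X_j=1$. Let $\mathbb E_t$ denote expectation given the past and the powers chosen for slot $t$. By (1),
$$\mathbb E_tI_j=B_j\big[\mu_j(B)-\mu_j(B+X)\chi_j\big],\qquad\mathbb E_tO_j=X_j\,\mu_j(B+X)\chi_j,\tag{7}$$
where
$$\chi_j=\prod_i\Big(1+\frac{\beta P_iw_{ij}}{P_Dg(d_D)}\Big)^{-1}.$$
Write $\langle Y\rangle=\lim T^{-1}\sum_{t<T}\mathbb EY(t)$, taken along one subsequence on which the finitely many bounded averages used below all converge.

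*Step 1: the rule.* Let $s_i(t)$ be the success probability (1) of node $i$ with the $\mathrm{T_D}$ interference omitted, and let $s_i(t)=0$ if the node is silent. The noise factor gives $s_i\le CP_i$. Keeping only the interferers in the cell $u$ of an active node $i$ gives, for a constant $c_0\in(0,1]$,
$$s_i\le\Big(1+c_0\sum_{i'\in u,\,i'\ne i}\frac{P_{i'}}{P_i}\Big)^{-1}\le\frac{P_i}{c_0\sum_{i'\in u}P_{i'}}.$$
Hence $F_i(t)=c_0\sum_{i'\in u}s_{i'}(t)$, defined for every $i\in u$, lies in $[0,1]$. Set
$$f_i(b)=\frac{\langle F_i\mathbf 1\{B=b\}\rangle}{\Pr(B=b)}.$$
For a backlog-blind protocol, this does not depend on $b$.

*Step 2: the AoI.* If a node has $M$ successes in $T$ slots, its ages sum to at least $T^2/(2(M+1))$. By Jensen's inequality, the average AoI of node $i$ is at least $1/(2\langle s_i\rangle)$. The Cauchy–Schwarz inequality gives, in each occupied cell,
$$\sum_{i\in u}\frac1{\langle s_i\rangle}\ge c_0\sum_{i\in u}\frac{N_i}{\mathbb Ef_i(B)}.$$
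Thus $J(f)\le C\overline\Delta$.

*Step 3: direct damage.* We have $1-\chi_k\ge z/(1+z)$, where
$$z=\sum_i\frac{\beta P_iw_{ik}}{P_Dg(d_D)}\ge c\sum_is_iw_{ik}\ge c\sum_i\frac{w_{ik}}{N_i}F_i.$$
The last step uses that $w_{ik}$ varies by a bounded factor within a cell. The last sum is at most $C$ by Lemma 2(a), so $1-\chi_k\ge c\sum_iw_{ik}F_i/N_i$. Since (7) gives $\mathbb E_tI_k\ge\lambda B_k(1-\chi_k)$, we obtain
$$\langle I_k\rangle\ge c\sum_i\frac{w_{ik}}{N_i}\mathbb E[f_i(B)B_k].\tag{8}$$

*Step 4: indirect damage.* As $\delta_k(0)=0$ and $\delta_k$ changes by at most one per slot, $\sum_{t\le T}\mathbb E\delta_k(t)\ge(\mathbb E\delta_k(T))^2/2$. Finite delay therefore implies $\mathbb E\delta_k(T)=o(T)$, and (6) yields
$$\langle X_k\rangle\ge\langle O_k\rangle=\langle I_k\rangle.$$
By (7) and (A2),
$$\mathbb E_tI_j\ge\lambda B_j\Big(1-\prod_k(1-h_{jk}X_k)\Big)\ge\frac\lambda2B_j\sum_kh_{jk}X_k .$$
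For $k\ne j$, the variable $X_k(t)$ is independent of $A_j(t-1)\le B_j(t)$, so $\langle B_jX_k\rangle\ge\lambda\langle X_k\rangle$. Hence $\langle I_j\rangle\ge c\sum_{k\ne j}g_{jk}\langle I_k\rangle$. Together with (8), this gives $\langle I_j\rangle\ge cL_j(f)$.

Finally, $\delta_j(t+1)\ge I_j(t)$, so $\lambda(D_j-D_j^0)\ge\langle I_j\rangle$. ∎

### C. Proof of Proposition 2

We keep the notation of (6). Given the state $(Q,Q^0)$, the mean of $1-\chi_j$ is at most
$$\xi_j(B)=C\eta\sum_i\frac{w_{ij}}{N_i}f_i(B)\le C\eta,$$
and $\xi_j$ is nonincreasing. Since $\mu_j(\mathbf 1)\ge\max\{\lambda+2\gamma,(1-\theta)\mu_0\}$, we can choose $\eta_0$ so that every backlogged link succeeds with probability at least $\max\{\lambda+\gamma,\mu_0/2\}$ in every state.

Then $\sum_je^{cQ_j}$ is a Lyapunov function for the Markov chain $(Q,Q^0)$, and the empty state is accessible from every state. The chain has a unique stationary law with exponential moments, and the mean backlogs converge to their stationary values. We work under this law and use a superscript $+$ for the next slot. By (7),
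$$\mathbb E[I_j\mid Q,Q^0]\le\mu_0\big(B_j\xi_j(B)+(HX)_j\big),\qquad\mathbb E[O_j\mid Q,Q^0]\ge\frac{\mu_0}2X_j.\tag{9}$$
Put $z_j=\mathbb E[B_j\xi_j(B)]$, $W=Gz$ and $\bar\delta=\mathbb E\delta$. Then $W_j\le C\eta L_j(f)$, $z\le W$, and $GW\le CW$. It suffices to prove $\bar\delta\le CW$.

*Step 1: the rate of additional failures.* Stationarity gives $\mathbb EI_j=\mathbb EO_j$. By (9), $\mathbb EX\le2H\,\mathbb EX+2z$. Iterating and using Lemma 2(b), we get
$$\mathbb EX\le CW,\qquad\mathbb EI=\mathbb EO\le CW.\tag{10}$$

*Step 2: failures weighted by a backlog.* For $M\ge1$, define
$$v(q)=\begin{cases}q^2/(2M),&0\le q\le M,\\ q-M/2,&q>M.\end{cases}$$
Then $q-M/2\le v(q)\le q$, $0\le v'\le1$, $v'(0)=0$, and $v'$ is $(1/M)$-Lipschitz. The constants below do not depend on $M$.

Fix $l$ and put $Y=v(Q_l^0)$. Then $|Y^+-Y|\le1$. Since $Q_l^0$ has negative drift when positive, $\mathbb E[Y^+-Y\mid Q,Q^0]\le1/(2M)$ in every state. Stationarity of $\delta_jY$ gives
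$$0=\mathbb E[\delta_j(Y^+-Y)]+\mathbb E[(I_j-O_j)Y^+],$$
and therefore
$$\mathbb E[O_jY]\le\mathbb E[I_jY]+2\mathbb EI_j+\frac{\bar\delta_j}{2M}.\tag{11}$$
By (9) and Lemma 1(d),
$$\mathbb E[I_jY]\le Cz_j+\mu_0\big(H\,\mathbb E[XY]\big)_j.\tag{12}$$
Combining (9)–(12) gives $\mathbb E[XY]\le2H\,\mathbb E[XY]+CW+C\bar\delta/M$. By Lemma 2(b), $\mathbb E[XY]\le CW+(C/M)G\bar\delta$. We substitute this in (12) and take $l=j$ to obtain
$$\mathbb E[I_jv(Q_j^0)]\le CW_j+\frac CM(G\bar\delta)_j.\tag{13}$$

*Step 3: the excess backlog.* Let $\zeta$ and $\zeta^0$ be the increments of $Q_j$ and $Q_j^0$. They lie in $\{-1,0,1\}$ and satisfy $\zeta-\zeta^0=I_j-O_j$. Also $Q_j^0O_j=0$. Stationarity of $Q_j^2-(Q_j^0)^2$ gives
$$0=2\mathbb E[\delta_j\zeta]+2\mathbb E[Q_j^0I_j]+\mathbb E[\zeta^2-(\zeta^0)^2].$$
The first term is at most $-2\gamma\bar\delta_j$, and the last is at most $2\mathbb EI_j$. Hence
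$$\gamma\bar\delta_j\le(1+M/2)\,\mathbb EI_j+\mathbb E[I_jv(Q_j^0)].$$
By (10) and (13), $\bar\delta\le CMW+(C/M)G\bar\delta$. Choose the constant $M$ so large that $(C/M)G$ has row sums at most $1/2$ and $(C/M)GW\le W/2$. Iteration gives $\bar\delta\le2CMW$. ∎

### D. Proof of Lemma 3 and Proposition 3

*Lemma 3.* The ordering was shown in Appendix A. Define $\delta,X,I,O$ as in (6), now with the restarted copy as the smaller system and $Q^0$ as the larger one. Then $X=B-\hat B$, and the bounds (9) hold with $\xi=0$. Put
$$R(t)=\max_j\sum_{s\ge t}\mathbb EX_j(s).$$
Summing (6) over a finite horizon and using (9) gives
$$\Big(\frac12-\theta\Big)\mu_0\max_j\sum_{s<T}\mathbb EX_j(s)\le\max_j\mathbb EQ_j^0,$$
so $R(0)\le C$.

Let $L\le t$. Since $\delta_j$ vanishes whenever $Q_j^0$ does,
$$\sum_{s\ge t}O_j(s)\le\sum_{s\ge t-L}I_j(s)+Q_j^0(t)\,\mathbf 1\{Q_j^0>0\text{ throughout }[t-L,t]\}.$$
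Taking expectations and using (9), Lemma 1(c) and the Cauchy–Schwarz inequality, we get $R(t)\le2\theta R(t-L)+Ce^{-cL}$. Iterating $L$ times with $L=\lfloor\sqrt t\rfloor$ gives $R(t)\le Ce^{-c\sqrt t}$. ∎

*Proposition 3.* Realize the access decisions with independent uniform variables. Let $\Gamma(t)$ be the event that a transmission of node $i$ would succeed even if all $\mathrm{T_D}$ links transmitted, together with every node $i'\ne i$ whose uniform variable is at most $1/N_{i'}$. These events are independent across slots, and independent of the baseline and of the uniform variables of node $i$. By (1), Jensen's inequality and Lemma 2(a), $\Pr(\Gamma)\ge c$.

With $\vartheta=\eta\Pr(\Gamma)/N_i$, it follows that
$$\mathbb E\Delta_i(t)\le\sum_{s\ge0}\Pi(s),\qquad\Pi(s)=\mathbb E\prod_{t'<s}\big(1-\vartheta f_i(B(t'))\big).$$
Write $\Lambda=\Lambda(f_i)$ and $q=\mathbb Ef_i(A)$. The terms with $\vartheta s<16(1/r+\Lambda)$ contribute at most $C(1/r+\Lambda)/\vartheta$. For any other $s$, put $T=\lceil(\vartheta s)^\kappa\rceil\le s/2$.

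Form $\lfloor s/(2T)\rfloor\ge s/(4T)$ disjoint blocks of length $2T$. In each block, restart a copy $\hat B$ from empty, and retain only the factors for the last $T$ slots. By Lemma 3, replacing $B$ by $\hat B$ in these factors changes the expectation by at most $C\vartheta s\Lambda e^{-c\sqrt T}$. After the replacement, the blocks are independent.

Mark each retained slot with probability $\vartheta f_i(\hat B)$, and let $U$ count the marks in one block. Since $\hat B\le B$, we have $\mathbb EU\ge\vartheta rT$. Since $\hat B(t')\ge A(t'-1)$, each slot after the first mark is marked with conditional probability at most $q$. Hence $\mathbb E[U\mid U\ge1]\le1+qT$, and
$$\Pr(U\ge1)\ge\frac{\vartheta rT}{1+qT}.$$
Now $qT\le4(\vartheta rs)^\kappa\le4\sqrt{\vartheta rs}$ and $\Lambda\le\vartheta s$. Therefore
$$\Pi(s)\le e^{-\sqrt{\vartheta rs}/20}+C(\vartheta s)^2e^{-c(\vartheta s)^{\kappa/2}}.$$
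These bounds sum to at most $C/(\vartheta r)$. ∎

### E. Proof of Lemma 4 and Theorem 1

*Lemma 4.* By Markov's inequality, $\mathbb E[f^*(B)\mathbf 1\{Z(B)>\tau\}]\le r/2$. Hence $\Pr(Z(B)\le\tau)\ge r/2$. Let $\psi_x$ equal one on $[0,x]$, equal zero on $[2x,\infty)$, and be linear in between. Put $p=\Pr(Z(A)\le2\tau)$.

If $p\le r^\kappa$, let $\varphi$ be the multiple of $\psi_\tau$ for which $\mathbb EF(B)=r/2$. The multiplier is at most one, so $\mathbb EF(A)\le p\le r^\kappa$.

Suppose instead that $p>r^\kappa$. By Lemma 1(b) and the choice of $K$, the vector $B$ is stochastically dominated by the coordinatewise maximum of $K$ independent copies of $A$. Thus
$$\Pr(Z(B)\le2K\tau)\ge p^K>r^{1-\kappa}.$$
Let $\varphi$ be the multiple of $\psi_{2K\tau}$ for which $\mathbb EF(B)=r/2$. The multiplier, and hence $\mathbb EF(A)$, is at most $r^\kappa$.

In both cases $F$ vanishes where $Z\ge4K\tau$, which bounds $\mathbb E[FZ]$. Also, $\Lambda(F)\le\sum_kz'_k$, where $z'_k=\min\{1,z_k/\tau\}$. Since $B$ dominates $A$,
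$$\frac r2\le\Pr\Big(\sum_kz'_kA_k\le1\Big)\le e\,\mathbb Ee^{-\sum_kz'_kA_k}\le\exp\Big(1-\frac\lambda2\sum_kz'_k\Big).$$
Hence $\Lambda(F)\le(2/\lambda)\log(2e/r)\le C/r$. ∎

*Theorem 1.* Dividing a rule by a constant $C\ge1$ divides each $L_j$ by $C$ and multiplies $J$ by $C$. The two lower bounds thus follow from Proposition 1. Constant rules satisfy the hypotheses of Propositions 2 and 3 with $\Lambda=0$, so a sufficiently small constant $\eta$ gives $\Delta^*_{\rm bl}\le CV_{\rm bl}$.

It remains to find one vector of tone powers that meets all $n$ constraints. Let $f^*$ solve (4), and put $r_i=\mathbb Ef_i^*(B)$. For a probability vector $\nu$ on the $\mathrm{T_D}$ links, set
$$\rho_k(\nu)=\sum_j\frac{\nu_jg_{jk}}{\varepsilon_j},$$
and let $Z_i^\nu$ be the resulting tones. By (3), every rule satisfies
$$\sum_j\nu_j\frac{L_j(f)}{\varepsilon_j}=\sum_i\frac1{N_i}\mathbb E[f_i(B)Z_i^\nu(B)].\tag{14}$$
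Call a family $\varphi=(\varphi_i)$ of continuous nonincreasing $[0,1]$-valued functions *good for $\nu$* if the rule $f_i=\varphi_i\circ Z_i^\nu$ makes (14) strictly smaller than $7K$ and, for all $i$,
$$\mathbb Ef_i(B)>\frac{r_i}3,\qquad\Lambda(f_i)<\frac{C_1}{r_i},\qquad\mathbb Ef_i(A)<2\big(\mathbb Ef_i(B)\big)^\kappa.\tag{15}$$
Here $C_1$ is twice the constant in Lemma 4.

A good family exists for every $\nu$. Indeed, (14) is at most one for $f^*$, so we can choose $\tau_i>2\mathbb E[f_i^*Z_i^\nu]/r_i$ with $\sum_i\tau_ir_i/N_i\le3$. Lemma 4, applied to each node, gives (15) and bounds (14) by $6K$.

For fixed $\varphi$, the set of $\nu$ for which it is good is relatively open. For fixed $\nu$, the good families form a convex set, because $\Lambda$ is convex and $x^\kappa$ is concave. Cover the simplex by finitely many open sets, each with a family that is good throughout it, and combine these families by a partition of unity subordinate to the cover. We obtain a good family for every $\nu$, whose rule $f^\nu$ depends continuously on $\nu$.

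The functions $e_j(\nu)=L_j(f^\nu)/\varepsilon_j-7K$ are continuous and satisfy $\sum_j\nu_je_j(\nu)<0$. By Brouwer's theorem, the map
$$\nu_j\mapsto\frac{\nu_j+\max\{e_j(\nu),0\}}{1+\sum_k\max\{e_k(\nu),0\}}$$
has a fixed point. There, $\max\{e_j,0\}=\nu_j\sum_k\max\{e_k,0\}$ for all $j$. If the sum were positive, then $e_j>0$ would hold whenever $\nu_j>0$, contradicting $\sum_j\nu_je_j<0$. Hence $L_j(f^\nu)\le7K\varepsilon_j$ for all $j$.

For a sufficiently small constant $\eta$, Proposition 2 shows that this busy-tone protocol meets every delay constraint. Proposition 3 and (15) bound the AoI of node $i$ by $CN_i/r_i$. Therefore $\overline\Delta_{\rm tone}\le CJ(f^*)=CV$. ∎

### F. Proof of Lemma 5

For $i$ in cell $u$, the gains $w_{ik}$ and $g_{jk}$ are within constant factors of $d_{uk}^{-\alpha}$ and $d_{kj}^{-\alpha}$, respectively.

(a) Let $E_u$ be the event that $B_k=0$ for all $k\in S_u$. By Lemma 1(b), $\Pr(E_u)\ge(2\gamma)^{|S_u|}$. For $i\in u$, the function
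$$f_i=\frac{\mathbf 1_{E_u}}{a_u\Pr(E_u)}$$
therefore takes values in $[0,1]$. It has mean $1/a_u$ and satisfies $\mathbb E[f_iB_k]\le\mathbf 1\{k\notin S_u\}/a_u$. By (5), a constant multiple of $f$ is feasible for (4), and Theorem 1 applies. If all $S_u$ are empty, each $f_i$ is constant.

(b) Take a solution of (4), let $f_u$ be the average of its functions in cell $u$, and put $a_u=1/\mathbb Ef_u(B)$. Convexity and Theorem 1 give $\sum_ua_u\le NV\le CN\Delta^*$. Define
$$S_u=\Big\{k:\ \mathbb E[f_u(B)B_k]<\frac\lambda{2a_u}\Big\}.$$
The constraints of (4) then imply (5).

The function $a_uf_u(B)$ is a probability density bounded by $a_u$. Jensen's inequality under this density, followed by the domination of $A$ by $B$, gives
$$e^{-\lambda|S_u|/2}\le a_u\,\mathbb Ee^{-\sum_{k\in S_u}B_k}\le a_u\,e^{-(1-1/e)\lambda|S_u|}.$$
Hence $|S_u|\le(8/\lambda)\log a_u$. For a constant $f_u$, the set $S_u$ is empty because $\mathbb EB_k\ge\lambda$. ∎

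### G. Proof of Theorem 2

Here and below, "w.h.p." means with probability tending to one. W.h.p., at least $cn$ cells are occupied and $cn\le N\le\sum_uN_u^2\le Cn$. Define
$$\Psi(m,d)=m^{1-\alpha/2}(\sqrt m+d)^{-\alpha}.$$
If $|S|\le m$ for an integer $1\le m\le n/2$, then at least $m$ links $k\notin S$ satisfy $d_{uk}\le C\sqrt m$. Consequently,
$$\Phi_{uj}(S)\ge c\Psi(m,d_{uj}),\qquad\sum_j\Phi_{uj}(S)\ge cm^{1-\alpha/2}.\tag{16}$$

*Upper bounds.* Take $m=c_1\log(1/\varepsilon)$, $S_u=\{k:d_{uk}\le\sqrt m\}$ and $a_u=m^{1-\alpha/2}/\varepsilon$. Then
$$\sum_u\Phi_{uj}(S_u)=\sum_kd_{kj}^{-\alpha}\sum_{u:\,d_{uk}>\sqrt m}d_{uk}^{-\alpha}\le Cm^{1-\alpha/2},$$
so (5) holds. For a small constant $c_1$ and small $\varepsilon$, we have $(2\gamma)^{-|S_u|}\le\varepsilon^{-1/2}\le a_u$, and Lemma 5(a) applies. In the blind case, take $S_u=\emptyset$ and $a_u=1/\varepsilon$.

*Lower bounds.* In Lemma 5(b), at least $cn$ cells have $a_u\le C\Delta^*\le C/\varepsilon$. For these cells, $|S_u|\le m$ with $m=\lceil C\log(1/\varepsilon)\rceil$. Summing (5) over $j$ and using (16) gives
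$$\frac{cn\,m^{1-\alpha/2}}{\Delta^*}\le Cn\varepsilon.$$
The same argument applies to $\Delta^*_{\rm bl}$ with $m=1$. ∎

### H. Proof of Theorem 3

We write $O_P$ for bounds in probability. With probability at least $1-x$, all margins exceed $x/n$. Truncating at this level and applying Markov's inequality shows that, for fixed $q>1$,
$$\sum_j\varepsilon_j^{-1}=O_P(n\log n),\qquad\sum_j\varepsilon_j^{-q}=O_P(n^q).\tag{17}$$

**1) Lower bounds.** Take $a_u$ and $S_u$ from Lemma 5(b). For $\Delta^*$, we may assume $\Delta^*\le n$, since otherwise the claimed lower bounds hold. Then $a_u\le Cn^2$, so $|S_u|\le m$ with $m=\lceil C\log n\rceil$. For $\Delta^*_{\rm bl}$, put $m=1$. By (5), (16) and the Cauchy–Schwarz inequality, every link $j$ and every set $U$ of occupied cells satisfy
$$\sum_{u\in U}a_u\ge\frac{c\,m^{1-\alpha/2}}{\varepsilon_j}\Big(\sum_{u\in U}(\sqrt m+d_{uj})^{-\alpha/2}\Big)^2.\tag{18}$$

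*Case $\alpha<4$.* Let $j$ have the smallest margin, which is $O_P(1/n)$, and let $U$ contain all occupied cells. The inner sum in (18) is at least $cn^{1-\alpha/4}$ w.h.p. Dividing by $N$ gives a lower bound of order $m^{1-\alpha/2}n^{2-\alpha/2}$, as required in both columns.

*Case $\alpha\ge4$.* Let $\mathcal J=\{j:n^{-1/2}\le\varepsilon_j\le n^{-1/4}\}$. The sum $\sum_{j\in\mathcal J}1/\varepsilon_j$ has mean $(n/4)\log n$ and variance at most $n^{3/2}$.

Associate with each $j\in\mathcal J$ the disc $\{u:d_{uj}\le n^{1/20}\}$. Let $\mathcal J'$ consist of those $j$ whose disc meets no other such disc. By independence of the margins, the expected contribution of $\mathcal J\setminus\mathcal J'$ to the sum is at most $Cn^{1/10-1/4}\,n\log n$. Hence, w.h.p.,
$$\sum_{j\in\mathcal J'}\frac1{\varepsilon_j}\ge\frac n8\log n.$$

For $j\in\mathcal J'$, let $\Sigma_j$ be the inner sum of (18) over the occupied cells of its disc, and let $\Sigma_j^{\max}$ be the sum over all cells of the disc. Given the margins, the $\Sigma_j$ are independent and have means at least $c\Sigma_j^{\max}$. Each therefore satisfies $\Sigma_j\ge c\Sigma_j^{\max}$ with probability at least $c$, after reducing $c$. Since $1/\varepsilon_j\le\sqrt n$, Chebyshev's inequality shows that, w.h.p., the links with this property have $\sum_j1/\varepsilon_j\ge cn\log n$.

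If $\alpha=4$, then $\Sigma_j^{\max}\ge c\log n$. Adding (18) over the disjoint discs and dividing by $N$ gives the lower bound $c\,m^{-1}\log^3n$. This has order $\log^2n$ for $\Delta^*$ and $\log^3n$ for $\Delta^*_{\rm bl}$.

If $\alpha>4$ and $m=1$, then $\Sigma_j^{\max}\ge c$, which gives $\Delta^*_{\rm bl}\ge c\log n$. The bound $\Delta^*\ge1$ is trivial.

**2) A construction for the upper bounds.** We choose $a_u$ and $S_u$ from the margins alone. Since $\mathbb EN_u^2\le C$, Lemma 5(a) and Markov's inequality reduce the task to bounding $\bar a=n^{-1}\sum_ua_u$ in probability.

Given numbers $m_{uj}\in\{0\}\cup[1,\infty)$, set
$$S_u=\bigcup_j\big\{k:\ \min\{d_{uk},d_{kj}\}\le c_2\sqrt{m_{uj}}\big\}.$$
For a sufficiently small constant $c_2$,
$$(2\gamma)^{-|S_u|}\le\exp\Big(\sum_jm_{uj}\Big),\qquad\Phi_{uj}(S_u)\le C\,\Psi\big(\max\{1,m_{uj}\},d_{uj}\big).\tag{19}$$
The first bound follows by counting grid points. For the second, if $k\notin S_u$, then both $d_{uk}$ and $d_{kj}$ exceed $c_2\sqrt{m_{uj}}$, and the larger is at least $d_{uj}/2$. We bound the factor with the larger distance and sum the other factor over $k$.

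Also define
$$\Omega=\max_j\sum_ud_{uj}^{-\alpha/2},\qquad T_{uj}=\frac{\Omega\,d_{uj}^{-\alpha/2}}{\varepsilon_j}.$$
The number $\Omega$ is at most $Cn^{1-\alpha/4}$, $C\log n$ or $C$, according as $\alpha<4$, $\alpha=4$ or $\alpha>4$. Since $\sum_ud_{uj}^{-\alpha}/T_{uj}\le\varepsilon_j$, condition (5) holds whenever
$$\frac{\Phi_{uj}(S_u)}{a_u}\le\frac{Cd_{uj}^{-\alpha}}{T_{uj}}\quad\text{for all }u,j.\tag{20}$$
With empty sets $S_u$, it is enough that $a_u\ge\max_jT_{uj}$.

**3) Upper bounds for $\alpha<4$.** Put $p=2/(\alpha-2)$ and fix $q\in(1,4/\alpha)$, so that $q<p$. Let $Y_u=(\sum_jT_{uj}^q)^{1/q}$. Since $\alpha q/2<2$, Jensen's inequality and (17) give
$$\frac1n\sum_uY_u\le\Big(\frac1n\sum_{u,j}T_{uj}^q\Big)^{1/q}\le C\Omega\,n^{-\alpha/4}\Big(\sum_j\varepsilon_j^{-q}\Big)^{1/q}=O_P(n^{2-\alpha/2}).$$
The choice $a_u=1+Y_u$ proves the blind bound.

For $\Delta^*$, put $m_*=(1-\alpha/4)\log n$ and
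$$a_u=n^{1-\alpha/4}+Y_u\,m_*^{-1/p},\qquad m_{uj}=\Big(\frac{T_{uj}}{a_u}\Big)^p\mathbf 1\{T_{uj}\ge a_u\}.$$
Then $\sum_jm_{uj}\le(Y_u/a_u)^p\le m_*$, so (19) gives $(2\gamma)^{-|S_u|}\le a_u$. If $T_{uj}\ge a_u$, then $m_{uj}^{1-\alpha/2}=a_u/T_{uj}$, and (19) gives (20). If $T_{uj}<a_u$, then (20) follows from $\Phi_{uj}\le Cd_{uj}^{-\alpha}$. Finally,
$$\bar a=O_P\big(n^{2-\alpha/2}(\log n)^{1-\alpha/2}\big).$$

**4) Upper bounds for $\alpha\ge4$.** In the blind case, take $a_u=1+\sum_jT_{uj}$. By (17), $\bar a=O_P(\Omega^2\log n)$, as claimed.

For $\Delta^*$, let $a_*=\log n$ if $\alpha=4$ and $a_*=1$ if $\alpha>4$. Put $R_j=(a_*\varepsilon_j)^{-1/(\alpha-2)}$. When $d_{uj}\le R_j$, set
$$m_{uj}=\log\frac{eR_j}{d_{uj}},\qquad\omega_{uj}=\Psi(m_{uj},d_{uj})^{1/2}.$$
Otherwise set both to zero. With $\Omega_j=\sum_u\omega_{uj}$, choose
$$a_u=a_*+\sum_j\frac{\Omega_j\,\omega_{uj}}{\varepsilon_j}+\exp\Big(\sum_jm_{uj}\Big).\tag{21}$$
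By (19), $a_u\ge(2\gamma)^{-|S_u|}$. In (5), the cells with $d_{uj}\le R_j$, if there are any, contribute at most $C\varepsilon_j\sum_u\omega_{uj}/\Omega_j=C\varepsilon_j$. The remaining cells contribute at most $CR_j^{2-\alpha}/a_*=C\varepsilon_j$. Thus Lemma 5(a) applies.

Since $\Pr(R_j\ge x)\le x^{2-\alpha}/a_*$ and $\alpha-2>1$,
$$\mathbb E\Big[\frac{eR_j}{d}\,\mathbf 1\{R_j\ge d\}\Big]\le \frac{Cd^{2-\alpha}}{a_*}.$$
By independence of the margins, the last term of (21) has mean at most
$$\exp\Big(\frac C{a_*}\sum_jd_{uj}^{2-\alpha}\Big)\le C.$$
The average over $u$ of the middle term is $n^{-1}\sum_j\Omega_j^2/\varepsilon_j$.

If $\alpha=4$, the cells with $\lfloor m_{uj}\rfloor=s\ge1$ contribute at most $Cs^{-1/2}$ to $\Omega_j$. Hence $\Omega_j^2\le C\log(e/\varepsilon_j)$, which is at most $C\log n$ for all $j$ w.h.p. By (17), $\bar a=O_P(\log^2n)$.

If $\alpha>4$, put $m_0=1+\frac12\log R_j$. The cells with $d_{uj}\le\sqrt{R_j}$ have $m_{uj}\ge m_0$, so their contribution to $\Omega_j$ is at most
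$$\sum_u\Psi(m_0,d_{uj})^{1/2}\le Cm_0^{(3-\alpha)/2}.$$
The other cells contribute at most $CR_j^{1-\alpha/4}\le Cm_0^{(3-\alpha)/2}$. Therefore $\Omega_j^2\le C(\log(e/\varepsilon_j))^{3-\alpha}$, and
$$\mathbb E\frac{\Omega_j^2}{\varepsilon_j}\le C\int_0^1\frac{d\varepsilon}{\varepsilon\,(\log(e/\varepsilon))^{\alpha-3}}<\infty .$$
Hence $\bar a=O_P(1)$. ∎
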